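# A Graphical Criterion For Testability In Missing Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from incomplete data rests on assumptions about the missingness process, which are often stated as a directed acyclic graph (DAG). We ask when the observed data can refute such a model. For DAGs without hidden variables we give a complete answer: the model is untestable if and only if the graph contains a permutation model. It follows that permutation models are the only DAG models that identify the target law without restricting the observed data. For DAGs with hidden variables we study the independence restrictions of the graph, and show that restrictions which are untestable one at a time can be testable together. We give a polynomial time criterion that is necessary for untestability in every graph, and sufficient in every graph that avoids one specific configuration. The proof yields untestable models with cyclic dependence, which cannot be built by imputing one variable after another.

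## 1 INTRODUCTION

An analyst with incomplete data must make assumptions about the values that were not recorded. Some assumptions are compatible with every possible observed distribution. Such models are called *untestable*, or nonparametrically saturated. Examples include missing at random (MAR) [4], the permutation model [12], the itemwise conditionally independent model [13], and models assembled sequentially from saturated pieces [14]. Other assumptions exclude some observed distributions, and can therefore be checked.

Missing data DAGs [6, 9] express a large class of assumptions, and their identification theory is well developed. Less is known about their testability. Mohan and Pearl [5] gave sufficient conditions for a single independence statement to be testable, and showed that independence of a variable and its own missingness indicator is not. Nabi and Bhattacharya [7] obtained testable restrictions by reweighting and by counting parameters, and designed tests for several families of graphs. Recent work exhibits refuting distributions for particular nonignorable models [16]. With fully observed data, an algorithm decides whether a graph imposes equality restrictions [2]. With missing data, describing the restrictions of a graph was noted as open in [8]. To our knowledge, no necessary and sufficient condition was known for a graph to impose any restriction at all.

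In this paper we give such a condition for all missing data DAGs without hidden variables. Robins [12] showed that the permutation model is untestable. We prove a converse: every untestable DAG model contains a permutation model. The condition accounts for both equality and inequality restrictions. Unlike a parameter count, it does not depend on the number of values each variable takes.

Hidden variables change the picture. Without them, a testable model always implies a single testable independence. With them, testability can arise from the interaction of arbitrarily many untestable statements, and an untestable model need not admit any order of imputation. We describe both effects through the chordless cycles of an auxiliary directed graph. The resulting criterion is complete whenever no indicator causes another, or no hidden variable confounds the indicators with the substantive variables, or at most three variables are partially observed. We also isolate the one configuration that the criterion does not cover, and show that it can behave differently.

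Sections 2 and 3 fix notation and define testability. Section 4 presents examples, Section 5 states the general results, and Section 6 concludes. The longer proofs are in the appendix.

## 2 PRELIMINARIES

In a DAG $\mathcal G$ we write $\mathrm{pa}(\cdot)$ for parents and $\mathrm{an}(\cdot)$ for ancestors, with every vertex its own ancestor. Suppose $\mathcal G$ has vertex set $\mathbf V\cup\mathbf U$, where $\mathbf U$ is hidden. Two elements of $\mathbf V$ are *separable* if some subset of the remaining elements of $\mathbf V$ d-separates them. We use the following standard result.

**Fact 1** ([11], Theorems 4.2 and 4.18). *A separable pair $\{A,B\}$ is d-separated by $(\mathrm{an}(\{A,B\})\cap\mathbf V)\setminus\{A,B\}$. Moreover, there is an ancestral graph on $\mathbf V$ whose m-separations are exactly the d-separations of $\mathcal G$ among $\mathbf V$, and in which two vertices are adjacent if and only if they are not separable.*

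We also use directed graphs that may have cycles. A *chordless cycle* is a set of at least two vertices whose induced subgraph is a single directed cycle. A directed graph is *complete* if every two vertices are joined in both directions. A *strong component* is a maximal set of mutually reachable vertices.

## 3 TESTABILITY OF MISSING DATA MODELS

Let $\mathbf O$ be a set of fully observed variables, and let $\mathbf X=\{X_1,\dots,X_k\}$ be partially observed. Each has a fixed finite state space containing $0$ and $1$. The variable $X_i$ has a binary indicator $R_i$ and a proxy $X_i^*$, equal to $X_i$ if $R_i=1$ and to "?" otherwise. Put $\mathbf V=\mathbf O\cup\mathbf X\cup\mathbf R$. A *column* is either a single element of $\mathbf O$ or a triple $\{X_i,R_i,X_i^*\}$.

An *observed law* $\nu$ is a distribution of $(\mathbf O,\mathbf X^*)$. A *completion* of $\nu$ is a distribution $p$ of $\mathbf V$ that induces $\nu$. Its marginal on $\mathbf O\cup\mathbf X$ is the *target law*.

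A *missing data DAG* has vertices $\mathbf V\cup\mathbf X^*$. The parents of $X_i^*$ are $X_i$ and $R_i$, and no indicator is an ancestor of an element of $\mathbf O\cup\mathbf X$. Proxies may be parents of indicators, as in [9]. The model of the graph consists of all laws that factorize according to it.

We also consider graphs with additional hidden vertices $\mathbf U$. In that case we take proxies to be childless, as in [6, 8]. Following [5], we study the *independence model* of the graph. This is the set of laws of $\mathbf V$ that satisfy every d-separation among $\mathbf V$.

A model is **untestable** if every strictly positive observed law has a completion in the model, and **testable** otherwise. Any completion of a strictly positive observed law satisfies the usual positivity condition $p(\mathbf R=\mathbf 1\mid\mathbf O,\mathbf X)>0$.

Our models are defined by polynomial equations on a simplex, so the set of observed laws they allow is compact. Consequently, *a model is untestable if and only if every observed law, positive or not, has a completion in it.* We use this equivalence freely. Compactness also justifies the terminology. If a model is testable, rejecting when the empirical law is far from the allowed set gives a test that is consistent against an open set of laws. If it is untestable, no test has power above its level.

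## 4 EXAMPLES OF TESTABLE AND UNTESTABLE MODELS

We begin with a model for which counting parameters is misleading. Take binary $X_1\to X_2$, and let both be parents of $R_1$ and of $R_2$. The model has 11 parameters, while the observed law has only 8. Its one restriction is $R_1\perp\!\!\!\perp R_2\mid X_1,X_2$.

Suppose half of the records are complete and uniformly distributed, and the other half are entirely missing. In any completion, some value of $(X_1,X_2)$ occurs in both halves. Given that value, $R_1$ and $R_2$ are equal and not constant, so the model is refuted. This argument is general.

**Lemma 1.** *Let $A,B\in\mathbf V$ lie in different columns. Let $\mathbf C\subseteq\mathbf V\cup\mathbf X^*$ contain neither $A$, nor $B$, nor a proxy from their columns. Then $A\perp\!\!\!\perp B\mid\mathbf C$ is testable.*

*Proof.* Let all other columns be constant and always observed. Let $A=B=s$ for a fair bit $s$. If $A$ is in $\mathbf X$, let it always be observed. If $A=R_i$, let $X_i$ be an independent uniform draw from its state space when $s=1$. Treat $B$ in the same way.

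In any completion, the only nonconstant elements of $\mathbf C$ are variables whose indicators are $A$ or $B$. These have full joint support given $s=1$. So a value of $\mathbf C$ that occurs with $s=0$ also occurs with $s=1$, and given this value $A$ and $B$ are dependent. ∎

Thus the only independence statements among $\mathbf V$ that can be untestable have the form
$$X_i\perp\!\!\!\perp R_i\mid \mathbf C_i. \tag{$S_i$}$$
One such statement is always untestable [5], since we can impute $X_i$ from $p(X_i\mid\mathbf C_i,R_i=1)$ after filling in the other columns.

The remaining examples impose several statements $(S_i)$ at once. Each is the independence model of a graph. To obtain it, make $\mathbf C_i$ the parents of $R_i$, and give a separate hidden parent to every remaining nonadjacent pair other than the pairs $\{X_i,R_i\}$.

Consider first $\mathbf C_1=\{X_2\}$ and $\mathbf C_2=\{X_1\}$. Both statements follow from MAR, so together they are untestable [4].

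Now enlarge $\mathbf C_2$ to $\{X_1,O\}$, with all variables binary. Let $X_1,X_2$ be missing together, and only when $O=1$. Let the complete cases have a positive law in which the odds ratio of $X_1,X_2$ given $O=1$ differs from the marginal odds ratio. In the incomplete records, $(S_2)$ forces the first odds ratio and $(S_1)$ forces the second. The two conditionals are incompatible in the sense of [1], and the model is testable.

Next, consider $\mathbf C_1=\{X_3\}$, $\mathbf C_2=\{X_1\}$, $\mathbf C_3=\{X_2\}$. These statements do not follow from MAR. No variable can be imputed first, since each is imputed from another that may be missing. Nevertheless, we will show that this model is untestable.

Finally, adding $R_1$ to $\mathbf C_3$ makes this model testable, and adding $X_1$ to $\mathbf C_3$ as well makes it untestable again. The criterion in Section 5.2 accounts for all of these cases.

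## 5 A CRITERION FOR TESTABILITY

### 5.1 GRAPHS WITHOUT HIDDEN VARIABLES

Say that $R_j$ *reads* column $i$ if its parents include $X_i^*$, or include both $X_i$ and $R_i$. For a given numbering of the columns, let
$$\mathbf E_j=(\mathbf O,X_1^*,\dots,X_{j-1}^*,X_{j+1},\dots,X_k).$$
The *permutation model* [12] leaves the target law unrestricted and requires $p(R_j\mid\mathbf O,\mathbf X,R_1,\dots,R_{j-1})$ to depend only on $\mathbf E_j$.

**Proposition 1.** *The model of a missing data DAG without hidden variables is untestable if and only if*

1. *every two elements of $\mathbf O\cup\mathbf X$ are adjacent,*
2. *every element of $\mathbf O$ is a parent of every indicator, and*
3. *the columns can be numbered so that, for all $i<j$, $X_j$ is a parent of $R_i$ and $R_j$ reads column $i$.*

*Proof.* Suppose the model is untestable. Choose a topological order that begins with $\mathbf O\cup\mathbf X$ and places each $X_i^*$ directly after $R_i$. Number the columns by this order.

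Let $A\in\mathbf V$ precede $B\in\mathbf V$ and lie in a different column. If $A\notin\mathrm{pa}(B)$, the model implies $A\perp\!\!\!\perp B\mid\mathrm{pa}(B)$. The proxy in the column of $B$ is not a parent of $B$. By Lemma 1, therefore, $\mathrm{pa}(B)$ contains either $A$ or the proxy in the column of $A$.

Taking $A,B\in\mathbf O\cup\mathbf X$ gives condition 1. Taking $A\in\mathbf O$ and $B\in\mathbf R$ gives condition 2. For $i<j$, the pair $(A,B)=(X_j,R_i)$ gives $X_j\to R_i$, because $X_j^*$ comes after $R_i$. The pairs $(X_i,R_j)$ and $(R_i,R_j)$ show that $R_j$ reads column $i$.

Conversely, under these conditions $\mathbf E_j$ is a function of $\mathrm{pa}(R_j)$, so the model contains the permutation model. We recall why that model is untestable [12]. For $j=k,\dots,1$ in turn, impute $X_j$ from the current law of $X_j$ given $\mathbf E_j$ and $R_j=1$, using fresh randomness. This gives $R_j\perp\!\!\!\perp X_j\mid\mathbf E_j$. The subsequent steps generate $X_1,\dots,X_{j-1}$ from $(\mathbf E_j,X_j)$ and fresh randomness alone. Hence $R_j\perp\!\!\!\perp (X_1,\dots,X_j)\mid\mathbf E_j$, as required. ∎

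The proof shows that the conditions can be checked in quadratic time from one topological order. When they fail, the model is refuted by a law in which only two columns vary.

A model *identifies* the target law if any two of its laws with the same strictly positive observed law have the same target law.

**Corollary 1.** *Among missing data DAG models without hidden variables, the permutation models are the only untestable models that identify the target law.*

*Proof.* Number the columns as in Proposition 1. If there is no edge $X_i\to R_j$ with $i\le j$, the model is the permutation model. There, $R_j\perp\!\!\!\perp X_j\mid\mathbf E_j$ determines the law of $(\mathbf E_j,X_j)$ from that of $(\mathbf E_j,X_j^*)$. Since $(\mathbf E_j,X_j)=(\mathbf E_{j-1},X_{j-1}^*)$ for $j>1$, downward induction identifies the target law.

Otherwise the graph contains self-censoring or the criss-cross structure of [7], both known to prevent identification. We give explicit laws. All variables not mentioned are uniform and independent. For larger state spaces, replace the value $1$ of each $X$ by a uniform nonzero value.

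If $i=j$, take $\big(p(X_i=0),\,p(R_i=1\mid X_i=0),\,p(R_i=1\mid X_i=1)\big)$ to be either $(\frac12,\frac12,\frac12)$ or $(\frac5{12},\frac35,\frac37)$.

If $i<j$, let $R_i$ be fair, and let $X_i=X_j$ with probability $\frac34$ given $(X_j,R_i)$. Given $R_i=1$, let $X_j$ be fair and let $R_j$ be an independent fair bit. Given $R_i=0$, take $\big(p(X_j=0),\,p(R_j=1\mid X_i=0),\,p(R_j=1\mid X_i=1)\big)$ to be either $(\frac12,\frac12,\frac12)$ or $(\frac5{12},\frac{24}{35},\frac{12}{35})$.

Under both choices, each value of $X_j$ is observed with probability $\frac14$ (conditionally on $R_i=0$ in the second case). So the observed laws agree, while the laws of $X_j$ differ. ∎

### 5.2 GRAPHS WITH HIDDEN VARIABLES

By Lemma 1, an untestable independence model must satisfy the following condition.

**(A)** Every separable pair has the form $\{X_i,R_i\}$.

Let $N$ be the set of $i$ for which $\{X_i,R_i\}$ is separable. For $i\in N$ define
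$$\mathbf F_i=\mathrm{an}(\{X_i,R_i\})\cap\mathbf V,\qquad \mathbf C_i=\mathbf F_i\setminus\{X_i,R_i\}.$$
For $i,j\in N$, write $i\prec j$ if $X_i,R_i\in\mathbf C_j$. This is an ancestral version of the colluder of [3].

**Lemma 2.** *Under (A), the independence model is defined by the statements $(S_i)$, $i\in N$. The relation $\prec$ is a strict partial order, and*
$$i\prec j\quad\text{implies}\quad\mathbf F_i\subseteq\mathbf C_j\cup\{X_j\}.\tag{1}$$

*Proof.* If two sets are d-separated, then every pair with one element from each is separable. So every d-separation is between some $X_i$ and $R_i$. In the ancestral graph of Fact 1, every third vertex $W$ is adjacent to both. A separating set must contain $W$ if it is a noncollider on the path $X_i,W,R_i$, and must omit it otherwise. The separating set is therefore unique, and equals $\mathbf C_i$ by Fact 1.

If $i\prec j$, then $\mathbf F_i\subseteq\mathbf F_j$. Also $R_i$ is an ancestor of $R_j$, since it cannot be an ancestor of $X_j$. Hence $R_j\notin\mathbf F_i$. This proves (1), and the order property follows. ∎

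The *dependence graph* $\mathcal D$ has vertex set $N$, and an edge $i\to j$ whenever $X_i\in\mathbf C_j$. This edge is *upward* if $i\prec j$, and *downward* if $j\prec i$. A set $Z\subseteq N$ is *balanced* if $\mathbf C_i\setminus\mathbf X_Z$ is the same for all $i\in Z$. Since $R_i\notin\mathbf C_i$, no two elements of a balanced set are comparable under $\prec$. Our second condition is the following.

**(B)** Every chordless cycle of $\mathcal D$ is either balanced or a pair $\{i,j\}$ with $i\prec j$.

A *knot* is a directed cycle of $\mathcal D$ that has no upward edge, and has a downward edge $j\to i$ whose tail $j$ belongs to a balanced cycle of length two.

**Proposition 2.** *If the independence model of a graph is untestable, then (A) and (B) hold. Conversely, if (A) and (B) hold and $\mathcal D$ has no knot, then the independence model is untestable.*

Necessity is proved by constructing a refuting law for each cycle that violates (B). Sufficiency is proved by a fixed point argument, which adjusts all imputation kernels simultaneously.

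Condition (B) can be checked without listing cycles. Let $\mathcal D^+$ be $\mathcal D$ with its downward edges deleted, and call the strong components of $\mathcal D^+$ *blocks*.

**Lemma 3.** *Condition (B) holds if and only if every block with at least two vertices is balanced and induces in $\mathcal D$ either a complete graph or a directed cycle. In that case, if the tail of a downward edge lies in a block with at least two vertices, it belongs to a balanced cycle of length two.*

Condition (A) requires one d-separation query per pair, and knots can be found by reachability. So all conditions in Proposition 2 can be checked in polynomial time.

**Corollary 2.** *Conditions (A) and (B) are necessary and sufficient for untestability in each of the following cases:*

1. *no indicator is an ancestor of another;*
2. *at most three variables are partially observed;*
3. *no hidden vertex has directed paths, through hidden vertices only, to both $\mathbf R$ and $\mathbf O\cup\mathbf X$.*

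*Proof.* We assume (A) and (B), and show that there is no knot. In case 1 there are no downward edges.

For case 2, suppose a knot has the downward edge $j\to i$, with $\{j,j'\}$ a balanced cycle. Then $i\prec j$ and $i\prec j'$, so the successor of $i$ on the knot is a fourth vertex.

In case 3, let $i\in N$ and let $A\in\mathbf O\cup\mathbf X$ differ from $X_i$. By (A), some path connects $A$ to $R_i$ given $(\mathbf O\cup\mathbf X)\setminus\{A\}$. Indicators have no descendants in this conditioning set, so none is a collider on the path. Traced back from $R_i$, the path thus follows parents, through indicators and hidden vertices. It cannot turn at an indicator, which is not an ancestor of $\mathbf O\cup\mathbf X$, and by assumption it cannot turn at a hidden vertex. It therefore reaches $\mathbf O\cup\mathbf X$ at a vertex that is not conditioned on, which must be $A$.

Thus $A\in\mathbf C_i$, and $\mathcal D$ is complete. By (B), every pair is balanced or comparable. The number $|\mathbf C_i\cap\mathbf R|$ is constant on balanced pairs and decreases strictly along downward edges, so there is no knot. ∎

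Case 1 covers a common practice. In imputation by chained equations [15], one often selects a set $\mathbf C_i\subseteq\mathbf O\cup\mathbf X$ of predictors for each incomplete variable. A conditional law fitted where $X_i$ is observed is then used where it is missing, which presupposes $(S_i)$. By the construction in Section 4, every such family is the independence model of a graph.

**Corollary 3.** *If no $\mathbf C_i$ contains an indicator, the statements $(S_i)$ are jointly untestable if and only if every strong component of $\mathcal D$ with at least two vertices is balanced, and is either complete or a directed cycle.*

In particular, an unbalanced chordless cycle of any length is testable, although every proper subfamily of its statements is untestable.

The hypothesis on knots cannot be dropped. Appendix B gives a testable graph with five partially observed variables that satisfies (A) and (B).

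## 6 DISCUSSION AND CONCLUSION

We have determined exactly which missing data DAG models can be refuted by the observed data. Apart from the permutation models, every such model that identifies the target law can be checked. With hidden variables, joint testability of the independence restrictions is governed, in the absence of knots, by the chordless cycles of the dependence graph.

Our results concern finite state spaces. They decide whether restrictions exist, and do not list all restrictions of a testable model. Two questions about hidden variables remain open. First, we have not classified the graphs that satisfy (A) and (B) and contain a knot. Second, a hidden variable graph can impose restrictions other than independences, as happens with complete data [10]. A failure of (A) or (B) makes the full hidden variable model testable, but our converse concerns only its independence restrictions.

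## 7 APPENDIX

### A. Proofs

**Lemma 3.** *Condition (B) holds if and only if every block with at least two vertices is balanced and induces in $\mathcal D$ either a complete graph or a directed cycle. In that case, if the tail of a downward edge lies in a block with at least two vertices, it belongs to a balanced cycle of length two.*

*Proof.* Call a set of at least two vertices *regular* if it is balanced and induces in $\mathcal D$ a complete graph or a directed cycle. By (1),
$$h\to i,\quad i\prec j,\quad h\ne j\qquad\text{imply}\qquad h\to j.\tag{2}$$
So a chordless cycle of $\mathcal D$ of length at least three has no upward edge. It has no downward edge either, since the reverse of a downward edge is an edge. Thus every chordless cycle other than a comparable pair lies within a block. If the blocks with at least two vertices are regular, (B) follows.

Now assume (B). We proceed in three steps.

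*Step 1: if $K$ is regular and $w\notin K$ has an edge of $\mathcal D^+$ into $K$, then it has such an edge into every vertex of $K$.*

By balance, $w$ has an edge of $\mathcal D$ into every vertex of $K$. Suppose one of them is downward, say $i\prec w$, and let $h\to i$ be an edge within $K$. By (2), $\{h,w\}$ is a cycle. It is not balanced, because $R_i\in\mathbf C_w\setminus\mathbf C_h$. So $h$ and $w$ are comparable. Since $w\prec h$ would give $i\prec h$, we have $h\prec w$. As $K$ is strongly connected, all edges from $w$ into $K$ are downward, a contradiction.

*Step 2: every chordless cycle $Z$ of $\mathcal D^+$ is regular.*

Suppose $Z$ contains consecutive edges $h\to i\to j$ with $i\prec j$. The edge $h\to i$ is not downward, so $h\ne j$ and $j\not\prec h$. By (2), $h\to j$ is then a chord in $\mathcal D^+$. Hence $Z$ has no upward edge.

All upward edges belong to $\mathcal D^+$, so no two elements of $Z$ are comparable. Thus $Z$ is also chordless in $\mathcal D$, and is balanced by (B).

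*Step 3: if a regular set $K$ is a proper subset of a block $T$, then $K\cup\{w\}$ is regular for some $w\in T\setminus K$.*

We work in $\mathcal D^+$. Take a shortest walk $w_0\to w_1\to\dots\to w_n\to z$ with $w_0,z\in K$, $n\ge1$, and $w_1,\dots,w_n\notin K$. By Step 1 we may take $z=w_0$.

By minimality, the only possible chords of this cycle are edges $w_t\to w_s$ with $1\le s<t\le n$. If one exists, choose it with $t-s$ minimal. Then $\{w_s,\dots,w_t\}$ is a chordless cycle, so Steps 1 and 2 give an edge $w_{s-1}\to w_t$. This contradicts minimality. So $\{w_0,\dots,w_n\}$ is chordless, and hence regular.

By Step 1, any vertex of $K$ pointing to $w_0$ also points to $w_n$. Therefore $n=1$. Repeating the argument with that vertex in place of $w_0$ shows that $\{z,w_1\}$ is a balanced cycle for every $z\in K$. Applying Step 1 to these pairs shows that $K\cup\{w_1\}$ is complete. All of its pairs are balanced by Step 2, so it is balanced.

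Every block with at least two vertices contains a chordless cycle of $\mathcal D^+$. Steps 2 and 3 now show that the block is regular.

For the last claim, let $j\to i$ be downward, with $j$ in such a block $T$. By balance, $i\prec j'$ for every $j'\in T$. By (2), $j\to j'$ for every other $j'\in T$. So $T$ is complete, and $j$ lies on a balanced cycle of length two. ∎

The next two lemmas contain the main constructions for Proposition 2.

**Lemma 4.** *If (B) fails, the statements $(S_i)$, $i\in N$, are jointly testable.*

*Proof.* Let $Z$ be a chordless cycle that violates (B). Number it $1\to2\to\dots\to\ell\to1$, with indices modulo $\ell$. By (2) it has no upward edge. Thus, for $m\in Z$,
$$\mathbf C_m\cap\mathbf X_Z=\{X_{m-1}\},\qquad R_{m-1}\notin\mathbf C_m.$$
Write $B_m=\mathbb 1[X_m\ne0]$. Columns not mentioned below are constant and always observed.

*Case 1: some $\mathbf C_m$, $m\in Z$, meets $\mathbf R_Z$.* Put $M_m=\{j\in Z:R_j\in\mathbf C_m\}$, so that $m,m-1\notin M_m$. These sets are not all equal, because $j\in M_m$ implies $M_j\ne M_m$.

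Let $Q_1$ be the event $B_1\ne B_\ell$, and let $Q_m$ be the event $B_m=B_{m-1}$ for $m>1$. These events cannot all hold, but any proper subfamily can.

Define $\nu$ as follows. With probability $\frac12$, all of $\mathbf X_Z$ is missing. The remaining mass is divided among the distinct sets $M\in\{M_1,\dots,M_\ell\}$ in proportion to $\varepsilon^{|M|}$. In the records for $M$, exactly $\mathbf X_M$ is missing, and $\mathbf X_{Z\setminus M}$ is uniform subject to those $Q_m$ with $M_m=M$. For each such $m$, every value of $X_{m-1}$ has conditional probability at least some $\gamma>0$ that does not depend on $\varepsilon$.

In any completion, a record with $\mathbf R_{M_m}=\mathbf 0$ and $R_m=1$ can violate $Q_m$ only if its missing set strictly contains $M_m$. So for every $x$,
$$p(Q_m\text{ fails}\mid X_{m-1}=x,\ \mathbf R_{M_m}=\mathbf 0,\ R_m=1)\le\ell\varepsilon/\gamma.$$
By $(S_m)$, the same bound holds with $R_m=0$. Every record with all of $\mathbf X_Z$ missing violates some $Q_m$. Hence $\frac12\le\ell^2\varepsilon/\gamma$, which is false for small $\varepsilon$.

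*Case 2: no $\mathbf C_m$, $m\in Z$, meets $\mathbf R_Z$.* As $Z$ is unbalanced, there are $i,j\in Z$ and a variable $W\in\mathbf C_i\setminus\mathbf C_j$ outside the columns of $Z$. Choose $W\in\mathbf O\cup\mathbf X$ if possible, and then let it always be observed. Otherwise $W=R_w$, where $X_w$ belongs to all or none of the sets $\mathbf C_m$, $m\in Z$. Let $Y=X_w$ if $W=R_w$ and $X_w$ belongs to all of them. In the other cases let $Y$ be a constant.

Split $Z$ into the arcs $I=\{i,\dots,j-1\}$ and $J=\{j,\dots,i-1\}$. Let $\nu$ give probability $\frac13$ to each of three types of record:

1. $W=1$, and $\mathbf X_Z$ is observed. Independent fair bits $s,t$ are drawn, and $\mathbf X_Z$ is uniform subject to $B_m=s$ on $I$ and $B_m=t$ on $J$.
2. $W=0$, and $\mathbf X_Z=\mathbf 0$ is observed.
3. $W=1$, and all of $\mathbf X_Z$ is missing.

If $W=R_w$, then $X_w$ is independent and uniform in types 1 and 3.

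Suppose a completion $p$ satisfies $(S_m)$ for all $m\in Z$, and let $q$ be its law given type 3. The kernel $q(X_m\mid X_{m-1},Y)$ equals the corresponding kernel in type 1 if $W\in\mathbf C_m$. Otherwise it equals the kernel in types 1 and 2 pooled. Every value of $(X_{m-1},Y)$ occurs in type 1.

For $m\notin\{i,j\}$, this kernel forces $B_m=B_{m-1}$ and gives positive probability to every value with that bit. So under $q$ the bits take a common value $s$ on $I$ and a common value $t$ on $J$.

The kernel for $m=i$ shows that, given $Y$, the variable $X_i$ has full support and is independent of $X_{i-1}$. Hence $s\perp\!\!\!\perp t\mid Y$ under $q$. Following the arc $I$, we also see that $(X_{j-1},Y)$ has full support under $q$.

The kernel for $m=j$ is pooled. So $q(t=0\mid X_{j-1}=x,Y=y)$ equals $\frac12$ when $x\ne0$. When $x=0$, it exceeds $\frac12$ for any $y$ that occurs in type 2. This contradicts $s\perp\!\!\!\perp t\mid Y$. ∎

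In the rest of this section we use only property (1) of the sets $\mathbf C_i$. This property, condition (B), and the absence of knots all persist when $N$ is replaced by a subset. Variables outside the columns of $N$ are regarded as fully observed, after filling in any missing values arbitrarily.

**Lemma 5.** *Suppose (B) holds, and the tail of every downward edge forms a block by itself. Then the statements $(S_i)$, $i\in N$, are jointly untestable.*

*Proof.* Fix a strictly positive observed law $\nu$. Let $u$ be the completion in which missing values are uniform and independent, and put $a=\min u/\max u>0$.

List the blocks as $T_1,\dots,T_n$ in a topological order of $\mathcal D^+$. By Lemma 3, the set $\mathbf D_t=\mathbf C_i\setminus\mathbf X_{T_t}$ is the same for all $i\in T_t$. Put $\mathbf L_t=\mathbf X_{T_t}\cup\mathbf R_{T_t}\cup\mathbf D_t$. We write a value of $\mathbf L_t$ as $(y,e)$, where $e$ is the value of $(\mathbf X^*_{T_t},\mathbf D_t)$ and $y$ lists the missing entries of $\mathbf X_{T_t}$.

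Every edge from a later block to an earlier one is downward. By the hypothesis and (1), for $s<t$,
$$\mathbf L_s\cap\mathbf X_{T_t}\ne\emptyset\quad\text{implies}\quad T_t=\{j\}\ \text{ and }\ \mathbf L_s\subseteq\mathbf D_t\cup\{X_j\}.\tag{3}$$

*Step 1: target kernels.* For a strictly positive law $p$, define a kernel $\tau_t(y\mid e)$ as follows, with $d$ denoting the value of $\mathbf D_t$. If nothing in the block is missing, put $\tau_t=1$.

- If $T_t=\{j\}$, put $\tau_t=p(x_j\mid d,R_j=1)$.
- If $T_t$ is complete with at least two vertices and $M$ is its missing set, put $\tau_t=p(x_M\mid x_{T_t\setminus M},d)$.
- If $T_t$ is a cycle of length at least three, put $\tau_t=p(x_{T_t}\mid d)$ when $M=T_t$. Otherwise put $\tau_t=\prod_{i\in M}p(x_i\mid x_{i^-},d)$, where $i^-$ is the predecessor of $i$. This product is normalized, because a proper subset of a cycle consists of directed paths.

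Suppose that
$$p(y\mid e)=\tau_t(y\mid e)\qquad\text{for all }t,y,e.\tag{4}$$
For a singleton block this is $(S_j)$. In the other two cases, the law of $X_i$ given $\mathbf C_i$ equals $p(X_i\mid\mathbf C_i)$ within every pattern of $\mathbf R_{T_t}$ that has $R_i=0$. This gives $(S_i)$. It remains to find a positive completion satisfying (4).

*Step 2: a family of completions.* Let $\theta_t$ be a function of $\mathbf L_t$ with values in $[\varepsilon_t,1]$. The constants $\varepsilon_t\in(0,1]$ are chosen below. Put $p_0=u$ and
$$p_t=p_{t-1}f_t,\qquad f_t=\frac{\theta_t}{\mathbb E_{p_{t-1}}[\theta_t\mid\mathbf V\setminus\mathbf X_{T_t},\ \mathbf X^*_{T_t}]}.$$
This changes only the conditional law of the missing entries in block $t$. So $p=p_n$ is a strictly positive completion of $\nu$, and depends continuously on $\theta=(\theta_1,\dots,\theta_n)$. Also $\varepsilon_t\le f_t\le1/\varepsilon_t$, and $f_t=1$ when nothing in the block is missing.

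We claim that $f_t$ is a function of $\mathbf L_t$. Assume this for $s<t$. Let $w_t$ be the product of those $f_s$, $s<t$, for which $\mathbf L_s$ meets $\mathbf X_{T_t}$, and let $g_t$ be the product of the other $f_s$, $s<t$. By (3), $w_t$ is a function of $(\mathbf X_{T_t},\mathbf D_t)$, and $w_t=1$ unless $T_t$ is a singleton.

We have $p_{t-1}=u\,w_t\,g_t$. Here $u$ does not depend on missing values, and $g_t$ does not depend on $\mathbf X_{T_t}$. So the conditional law of $y$ given everything else is proportional to $w_t$. The denominator of $f_t$ is therefore a function of $e$, which proves the claim. It also follows that when $|T_t|\ge2$, the uniform average of $f_t$ over $y$ is $1$.

*Step 3: the effect of later blocks.* Let
$$\eta_t=\prod_{s>t,\ |T_s|=1}\varepsilon_s.$$
Deleting the factors of later singleton blocks from $p=u\prod_sf_s$ changes each probability by a factor in $[\eta_t,1/\eta_t]$.

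Now delete the remaining factors $f_s$ with $s>t$, in decreasing order of $s$. By (3), when $f_s$ is deleted no other remaining $f_{s'}$ involves $\mathbf X_{T_s}$. Since $f_s$ averages to $1$, its deletion does not change the marginal on $\mathbf V\setminus\mathbf X_{T_s}$. This set contains $\mathbf L_t$, again by (3). Hence
$$\eta_t\le p(y,e)/p_t(y,e)\le1/\eta_t.\tag{5}$$

In $p_t=u\,f_t\,w_t\,g_t$, sum out the variables outside $\mathbf L_t$. Using $a\le u/\max u\le1$ and (5), we obtain
$$p(y,e)=f_t\,w_t\,\kappa_t\,\xi_t,\qquad a\eta_t\le\xi_t\le1/\eta_t,\tag{6}$$
where $\kappa_t=(\max u)\sum_{\mathbf V\setminus\mathbf L_t}g_t$ depends only on $(\mathbf R_{T_t},\mathbf D_t)$. Any two values of $\xi_t$ have ratio at most $\Gamma_t=1/(a\eta_t^2)$.

*Step 4: a fixed point.* Define
$$h_t(y,e)=\frac{\theta_t(y,e)\,\tau_t(y\mid e)}{p(y\mid e)},\qquad\theta'_t(y,e)=\frac{h_t(y,e)}{\max_{y'}h_t(y',e)}.$$
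By (6), for fixed $e$ the function $h_t$ is proportional to $\tau_t/(w_t\xi_t)$. We choose the constants $\varepsilon_t$ so that $\theta'_t\ge\varepsilon_t$ for every $\theta$.

Suppose $T_t=\{j\}$. Applying (6) with $R_j=1$ shows that $\tau_t$ is proportional to $w_t$ times another value of $\xi_t$. So $w_t$ cancels, and $h_t$ varies over $y$ by a factor of at most $\Gamma_t^2$. We set $\varepsilon_t=\Gamma_t^{-2}$. This depends only on later singleton blocks, so these constants can be chosen in decreasing order of $t$.

Suppose $|T_t|\ge2$. By (5), every value of $(\mathbf X_{T_t},\mathbf D_t)$ has probability at least
$$\delta_t=\eta_t\,(\min u)\prod_{s<t}\varepsilon_s,$$
as can be seen by counting only the records with $\mathbf R_{T_t}=\mathbf 1$. Thus $\delta_t^{|T_t|}\le\tau_t\le1$. Since $w_t=1$, the function $h_t$ varies over $y$ by a factor of at most $\Gamma_t\delta_t^{-|T_t|}$. We set $\varepsilon_t=\delta_t^{|T_t|}/\Gamma_t$. Once the singleton constants are fixed, these can be chosen in increasing order of $t$.

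The map $\theta\mapsto\theta'$ now sends a compact box continuously into itself. By Brouwer's theorem it has a fixed point. There, $\tau_t(y\mid e)/p(y\mid e)$ does not depend on $y$. Both kernels are normalized, so (4) holds. ∎

**Proposition 2.** *If the independence model of a graph is untestable, then (A) and (B) hold. Conversely, if (A) and (B) hold and $\mathcal D$ has no knot, then the independence model is untestable.*

*Proof.* Necessity follows from Lemmas 1, 2 and 4.

For sufficiency we use induction on $|N|$, the empty case being trivial. The induction imputes one group of variables after all the others, in the manner of [12, 14].

Let $\mathcal D^-$ be $\mathcal D$ with its upward edges deleted. Let $K$ be a strong component of $\mathcal D^-$ from which no edge of $\mathcal D^-$ leaves. Every downward edge within $K$ lies on a cycle of $\mathcal D^-$. As there is no knot, its tail belongs to no balanced cycle of length two. By Lemma 3, the family indexed by $K$ therefore satisfies the hypothesis of Lemma 5.

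Put $\mathbf F_K=\bigcup_{i\in K}\mathbf F_i$. Suppose $j\in N\setminus K$ and $X_i\in\mathbf C_j$ for some $i\in K$. The edge $i\to j$ leaves $K$, so it is upward. By (2), each $h\in K$ with $h\to i$ also has an edge to $j$, which is again upward. Since $K$ is strongly connected, $h\prec j$ for all $h\in K$. By (1),
$$\mathbf X_K\cup\mathbf R_K\subseteq\mathbf C_j,\qquad\mathbf F_K\subseteq\mathbf C_j\cup\{X_j\}.\tag{7}$$

Given an observed law, we construct a completion in two stages.

First, for $i\in K$, let $\widetilde X_i$ equal $X_i$ when it is observed and $0$ otherwise. Let $\widetilde{\mathbf C}_j$ be $\mathbf C_j$ with $\widetilde{\mathbf X}_K$ in place of $\mathbf X_K$. By induction, we can complete the other columns so that
$$X_j\perp\!\!\!\perp R_j\mid\widetilde{\mathbf C}_j\qquad\text{for all }j\in N\setminus K.\tag{8}$$

Second, apply Lemma 5 to the resulting marginal law of $(\mathbf F_K\setminus\mathbf X_K,\mathbf X_K^*)$. This gives a kernel for $\mathbf X_K$ given those variables. Draw $\mathbf X_K$ from it with fresh randomness. Then $(S_i)$ holds for every $i\in K$. The laws used in these two stages need not be strictly positive, which is permitted by the compactness argument in Section 3.

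Finally, let $j\in N\setminus K$. If $\mathbf C_j$ does not meet $\mathbf X_K$, then (8) is $(S_j)$. Otherwise, by (7), the arguments of the kernel are functions of $(X_j,\widetilde{\mathbf C}_j)$, and so
$$\mathbf X_K\perp\!\!\!\perp R_j\mid X_j,\widetilde{\mathbf C}_j.$$
Together with (8), this gives $R_j\perp\!\!\!\perp(X_j,\mathbf X_K)\mid\widetilde{\mathbf C}_j$, and hence $R_j\perp\!\!\!\perp X_j\mid\widetilde{\mathbf C}_j,\mathbf X_K$. By (7), the tuples $(\widetilde{\mathbf C}_j,\mathbf X_K)$ and $\mathbf C_j$ determine each other. Thus $(S_j)$ holds. ∎

### B. A testable model with a knot

Let $\mathbf Z=(X_3,X_4,X_5)$ be binary, and take
$$\mathbf C_1=\mathbf Z,\qquad\mathbf C_2=\{X_1,O\},\qquad\mathbf C_j=(\mathbf Z\setminus\{X_j\})\cup\{X_1,R_1,X_2\}\quad(j=3,4,5).$$
The construction of Section 4 gives a graph with this independence model. Its chordless cycles are the balanced pairs within $\{3,4,5\}$ and the comparable pairs $\{1,j\}$, $j=3,4,5$. So (A) and (B) hold. The cycle $1\to2\to3\to1$ is a knot. We show that the model is testable for suitable state spaces.

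Regard $\mathbf Z$ as a vertex of the cube, and let $\pi(v)\in\{0,1\}$ be the parity of a vertex $v$. Let $X_1$ be binary. Let $O$ range over the 8 vertices and 12 edges of the cube, and let $X_2$ range over the vertices and an extra symbol $\bot$.

For an edge $e$, let $g(a,e)$ be its endpoint of parity $a$. For a vertex $v$, let $g(a,v)=v$ if $\pi(v)=a$, and $g(a,v)=\bot$ otherwise. The observed law has two equally likely types of record:

1. Everything is observed. The variables $O$ and $\mathbf Z$ are independent and uniform. Given these, $X_1=\pi(\mathbf Z)$ with probability $\frac1{40}$. Finally, $X_2=g(X_1,O)$.
2. Both $X_1$ and $X_2$ are missing, and $O$ is uniform. If $O$ is a vertex, then $\mathbf Z=O$ is observed. If $O$ is an edge, the coordinate of $\mathbf Z$ along that edge is missing, and the other two coordinates are those of the edge.

Suppose a completion lies in the model, and let $q$ be its law given type 2. By $(S_2)$, we have $X_2=g(X_1,O)$ under $q$. By $(S_1)$, we have $q(X_1=\pi(\mathbf Z))=\frac1{40}$, and each event
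$$A_v=\{\mathbf Z=v,\ X_1=\pi(v)\}$$
has positive probability. On $A_v$, the value of $O$ is $v$ or an edge at $v$, so $X_2=v$.

Fix an edge $e$, along the coordinate $X_j$. Since $q(O=e)=\frac1{20}>\frac1{40}$, we can name its endpoints $v,v'$ so that the event $\{O=e,\ \mathbf Z=v',\ X_1=\pi(v)\}$ has positive probability.

Condition on $X_1=\pi(v)$ and $X_2=v$. Then $\mathbf Z=v'$ occurs only when $O=e$, so $R_j=0$ with probability one at $\mathbf Z=v'$. By $(S_j)$, the same holds at $\mathbf Z=v$. Hence $O=e$ almost surely on $A_v$.

This assigns distinct vertices to distinct edges, which is impossible because the cube has 12 edges and 8 vertices.
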